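\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rem}{\mathcal{R}}

\title{Any Number of Matrix Views from a Single Pass\\ Using Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace iteration and block Krylov methods multiply alternately by a matrix and its transpose, and each of these views has to wait for the one before it. For a dense $n\times n$ matrix stored by rows, one pass over the entries is known to supply two views. This paper asks how many views a pass can supply, in exact arithmetic, when memory holds only a vanishing fraction of the matrix. First, for a matrix that has not been seen before, the answer is two. For fixed $v$, an algorithm with $o(n^2)$ memory needs $\lceil v/2\rceil-o(1)$ passes for $v$ views, in whatever order it reads. The same holds for passes over one triangle of a symmetric matrix, where we attain the bound to within one pass. Secondly, this limit disappears after preprocessing. For every $v$ there is a $c>0$ such that every matrix has a summary of $O(n^{2-c})$ numbers with which a single pass gives $v$ views of any starting block. Thirdly, a summary of $o(n^2)$ numbers suffices however large $v$ is, and for any function of the normal matrix. In particular, a dense least-squares problem can be solved exactly in one pass for each new right-hand side. The summary cannot be as small as the usual sketches: three views in one pass already require memory $\Omega(n^{3/2})$.
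\end{abstract}

\section{Introduction}

Randomized subspace iteration and block Krylov methods are standard tools for approximating large matrices \cite{hmt,musco,tw}. They work with a matrix $A$ through a chain of products $AX$, $A^*AX$, $AA^*AX,\dots$ with a thin block $X$. Following Bjarkason \cite{bjarkason}, we call each product in the chain a \emph{view}. Accuracy is governed by the number of views. When $A$ is stored out of core, however, the cost is governed by the number of \emph{passes} made over its entries. The two counts need not agree, and this study concerns how far apart they can be.

\subsection{Motivation}

Bjarkason \cite{bjarkason} gave subspace and block Krylov algorithms for any budget of $v\ge2$ views. Yu et al.\ \cite{yu} had observed that $A^*AX$ can be accumulated while the rows of $A$ are read once. Building on this, \cite[Sect.~7.3]{bjarkason} proposed a block Krylov method that needs about half as many passes as views. It is also noted in \cite[Sect.~6.8]{bjarkason} that the device is tied to access by rows or columns, and is unavailable for a general stream $A=\sum_iH_i$.

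Is two views per pass the limit? There is an obvious reason to expect so. Every entry of $A^*AX$ depends on all of $A$, so the third view seemingly cannot begin before the first pass has ended. This reasoning assumes that the algorithm forms the intermediate products. It does not cover an algorithm that reaches the same result by another route.

We show that the expected answer is correct for a matrix seen for the first time, and false for a matrix that has been preprocessed. The second situation arises when one stored matrix serves many starting blocks or right-hand sides. There the dependence between consecutive views imposes no limit at all.

\subsection{Contributions and outline of the paper}

Section~\ref{sec:cold} reviews the row-wise scheme and states a matching lower bound, Theorem~\ref{thm:lower}. Pebbling bounds in the style of Hong and Kung \cite{hk} fix the arithmetic operations in advance, which Theorem~\ref{thm:lower} does not. Lower bounds for matrix--vector products \cite{bn,dem} or rounds of linear measurements \cite{kw} do not answer the question either, since one pass can compute a nonlinear function of $A$.

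Section~\ref{sec:order} shows that, with a subquadratic summary, the factors of a matrix product can be applied in any order. As a first use, we obtain two views from one pass over a general stream. For symmetric matrices the summary is cheap to form, which gives $v$ views in $\lceil v/2\rceil+1$ passes over one triangle with no preprocessing. The row-wise scheme and the forward--backward kernel of Zhang et al.\ \cite{zhang} both need about $v$ passes in this unit.

Section~\ref{sec:any} contains the main results, Theorems~\ref{thm:fixed} and~\ref{thm:all}, which give any number of views from one pass. Matrix powers kernels \cite{demmel} and blocking covers \cite{lrt} also obtain many products per pass, but they rely on sparsity patterns that can be cut into loosely coupled pieces. Our results hold for every matrix. For general matrices, block Krylov representations of the kind used by Eberly et al.\ \cite{eberly} lead to $O(1/\delta)$ passes with memory $\delta n^2$. Theorem~\ref{thm:all} reduces this to one pass for every fixed $\delta>0$. The closest analogues we know are the sublinear protocols for multiparty pointer jumping \cite{prs,bc}, in which a helper's message makes up for players who speak in the wrong order.

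Section~\ref{sec:lm} applies the results to least squares and Levenberg--Marquardt updates. The appendices contain the remaining proofs. The results are asymptotic and assume exact arithmetic. The new algorithms save memory only at dimensions far beyond practical ones, so we report no experiments.

\section{Preliminaries}

All matrices are real, and $A^*$ is the transpose of $A\in\R^{n\times n}$. The result of $v$ views of a block $X\in\R^{n\times k}$ is $A^{(v)}X$, where
\begin{equation}
A^{(2j)}=(A^*A)^j,\qquad A^{(2j+1)}=A(A^*A)^j .
\end{equation}

The matrix is held in read-only storage. We write $N$ for the number of stored entries. Thus $N=n^2$ in general, and $N=n(n+1)/2$ for a symmetric matrix stored as its lower triangle. An algorithm makes $P$ passes if it reads at most $PN$ entries, counted with repetition.

A \emph{summary} is a list of numbers computed from $A$, and from the way $A$ is stored or streamed, before $X$ is known. An algorithm without a summary is said to start \emph{cold}. The \emph{memory} of an algorithm is the largest number of reals it holds at one time. The summary, the input block and the output all count towards the memory.

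\section{The row-wise scheme and its optimality}\label{sec:cold}

\subsection{The standard scheme}

If $a_1^*,\dots,a_n^*$ are the rows of $A$, then
\begin{equation}\label{eq:row}
A^*AX=\sum_{i=1}^n a_i(a_i^*X),
\end{equation}
and each term involves one row \cite{yu}. Repeating \eqref{eq:row} gives $A^{(v)}X$ in $\lceil v/2\rceil$ passes with memory $O(nk)$.

\subsection{A lower bound}

We use a smooth model of computation, in the spirit of Abelson \cite{abelson}. An algorithm with memory $S$ and $L$ reads consists of a nonempty open set $U$ of inputs $(A,x)$, positions $e_1,\dots,e_L$ of stored entries, and maps $\psi,\phi_0,\dots,\phi_L$ with values in $\R^S$. Its states are
\begin{equation}\label{eq:model}
m_0=\phi_0(x,\psi(A)),\qquad m_\tau=\phi_\tau(m_{\tau-1},A[e_\tau]),\quad 1\le\tau\le L .
\end{equation}
Each map must be $C^\infty$ near the points where it is evaluated for inputs in $U$. The summary is $\psi(A)$, and the start is cold if $\psi$ is constant.

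The algorithm \emph{delivers $v$ views} if $nk$ designated coordinates of $m_L$ form a matrix $Q\in\R^{n\times k}$ with $A^{(v)}x\in\range(Q)$ for all inputs in $U$. This asks for less than computing $A^{(v)}x$. For example, the basis formed in the last view of the subspace or block Krylov algorithm of \cite{bjarkason} qualifies, with $x$ the first column of the sampling matrix.

The model covers programs built from arithmetic operations, square roots and comparisons, including those that choose what to read adaptively. Such a program has countably many execution paths, each followed on a semialgebraic set, so some path is followed on an open set. After shrinking that set, the argument of every square root is either positive or identically zero, and \eqref{eq:model} applies. A randomized program that succeeds with positive probability on every input is covered by using Fubini's theorem to fix its random choices. Smoothness serves to prevent many numbers from being packed into the digits of one.

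\begin{theorem}[Two views per pass]\label{thm:lower}
Let $v\ge3$, let $h$ be an integer with $2\le h\le\lceil v/2\rceil$, and let $0<\eta<1$. There is a $c>0$ such that the following holds for all large $n$, both for general and for symmetric matrices. If an algorithm with memory $S$ delivers $v$ views using at most $(h-\eta)N$ reads, then
\begin{enumerate}
\item[(a)] $S\ge cn^2$ if it starts cold;
\item[(b)] $S\ge cn^{1+1/h}$ if it uses a summary.
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:lower}. Part (a) with $h=\lceil v/2\rceil$ shows that the row-wise scheme is optimal for each fixed $v$, odd or even, among all cold algorithms with memory $o(n^2)$. By part (b), a summary of size $n^{1+o(1)}$ does not help. Taking $h=2$ shows that three or more views in one pass need memory $\Omega(n^{3/2})$. The following sections show that the bound in part (b) cannot be raised to $cn^2$.

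\section{Applying factors out of order}\label{sec:order}

\subsection{A transposition identity}

Transposing a product reverses the order of its factors. We therefore need a way to recover the action of a matrix from that of its transpose. For $0<\beta\le1/2$ let
\[
\kappa(\beta)=-\beta\log_2\beta-(1-\beta)\log_2(1-\beta)+\beta\log_23 ,
\]
and note that $\kappa(\beta)\to0$ as $\beta\to0$.

\begin{lemma}\label{lem:transpose}
Let $n$ be a power of two and $0<\beta\le1/2$. There are $\rho\le n^{\kappa(\beta)}$ signed permutation matrices $W_b$, scalars $\alpha_b$ and a linear map $\Rem$ such that
\begin{equation}\label{eq:transpose}
C^*=\sum_{b=1}^{\rho}\alpha_bW_bCW_b^*+\Rem(C)\qquad\text{for all }C\in\R^{n\times n}.
\end{equation}
The remainder $\Rem(C)$ is determined by at most $2n^{2-\beta^2/(2\ln2)}$ numbers of the form $\tr(W^*C)$, where the $W$ are fixed signed permutation matrices. Given these numbers, $\Rem(C)$ can be applied to a vector in $O(n^2\log n)$ operations with $O(n)$ workspace.
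\end{lemma}

The idea behind Lemma~\ref{lem:transpose} is due to Alman and Williams \cite{aw}. It is the interpolation argument by which they showed that the Walsh--Hadamard matrix is not rigid, carried over to the Pauli basis. Appendix~\ref{app:transpose} gives the details. For $\beta=1/6$ we have $\rho\le n^{0.92}$, and the remainder takes at most $2n^{1.98}$ numbers. When $n$ is not a power of two we pad with zeros, which affects only constants and requires no reads.

\subsection{Two views of a general stream}

Suppose that $A=\sum_iH_i$, where the terms arrive in a fixed order, and that $H_i$ and $H_i^*$ can be applied only while the $i$th term is present. The number of terms is arbitrary.

\begin{theorem}[General streams]\label{thm:stream}
With a summary of the stream, one pass gives $A^*AX$ for any $X\in\R^{n\times k}$, using memory $O(n^{1.98}+kn^{1.92})$.
\end{theorem}

\begin{proof}
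Write $A^*A=T+T^*$, where
\begin{equation}\label{eq:T}
T=\sum_{i<j}H_j^*H_i+\frac12\sum_iH_i^*H_i .
\end{equation}
One pass applies $T$ to any block $X'$. Start from $Y=Z=0$, and when $H_j$ arrives set $Z\leftarrow Z+H_j^*(Y+\tfrac12H_jX')$ and then $Y\leftarrow Y+H_jX'$. At the end $Z=TX'$. Take $\beta=1/6$, let the summary describe $\Rem(T)$, and use $X'=[X,\,W_1^*X,\dots,W_\rho^*X]$. By \eqref{eq:transpose},
\[
A^*AX=TX+\sum_b\alpha_bW_b\,(TW_b^*X)+\Rem(T)X .\qedhere
\]
\end{proof}

Applied to the stream $A^*A=\sum_ia_ia_i^*$, Theorem~\ref{thm:stream} already gives four views of $A$ from one pass over its rows.

\subsection{Symmetric matrices from a cold start}

For a symmetric matrix the summary in Theorem~\ref{thm:stream} can be formed during the first two views. Theorem~\ref{thm:lower}(a) is then attained to within one pass.

\begin{theorem}[Symmetric matrices]\label{thm:sym}
Let $A$ be symmetric and stored as a triangle, and let $v\ge2$. From a cold start, $A^vX$ can be computed in $\lceil v/2\rceil+1$ passes with memory $O(n^{1.98}+kn^{1.92})$.
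\end{theorem}

\begin{proof}
Let $H_i$ agree with $A$ at the positions $(r,s)$ with $\min(r,s)=i$ and vanish elsewhere. It is symmetric and is given by the $i$th column of the stored triangle. The matrix in \eqref{eq:T} has entries
\[
T[r,s]=\sum_{l=1}^n w(r,l,s)\,A[l,r]\,A[l,s],
\]
where $w(r,l,s)$ is $1$, $1/2$ or $0$ according as $\min(l,s)$ is less than, equal to or greater than $\min(r,l)$. The $l$th term involves only row $l$ of $A$. The numbers $\tr(W^*T)$ can therefore be accumulated while the full rows of $A$ are read one at a time. This takes $n^2\le2N$ reads, which also give $A^2X$ by \eqref{eq:row}. By Theorem~\ref{thm:stream}, the other $v-2$ views take $\lceil (v-2)/2\rceil$ further passes.
\end{proof}

\subsection{Products with any number of factors}

Consider next $F_q\cdots F_1x$, where the factors $F_j\in\R^{n\times n}$ arrive one at a time in a prescribed order. While a factor is present, it and its transpose can be applied to vectors. Suppose that $F_j$ arrives first, with $j>1$. Applying \eqref{eq:transpose} to $C=(F_j\cdots F_1)^*$ gives
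\begin{equation}\label{eq:flip}
F_q\cdots F_1x=\sum_{b=1}^\rho\alpha_b\,F_q\cdots F_{j+1}\,(W_bF_1^*)\,F_2^*\cdots F_{j-1}^*\,y_b\;+\;F_q\cdots F_{j+1}\,y_0 ,
\end{equation}
where $y_b=F_j^*W_b^*x$ and $y_0=\Rem(C)x$, and empty products are the identity. The factor $F_j$ now acts first, and what remains are shorter products of factors that have yet to arrive. This leads to Algorithm~\ref{alg:order}.

\begin{algorithm}[t]
\caption{Applying a product whose factors arrive out of order.}\label{alg:order}
\textbf{INPUT:} Factors $F_1,\dots,F_q$ in a prescribed order of arrival, their summary, and $x\in\R^n$.\\
\textbf{RETURNS:} $F_q\cdots F_1x$.
\begin{algorithmic}[1]
\STATE If $q=0$, return $x$. Otherwise wait for the first factor $F_j$ to arrive.
\STATE If $j=1$, call the algorithm on $F_2,\dots,F_q$ and $F_1x$, and return the result.
\STATE Compute $y_b=F_j^*W_b^*x$ for $b=1,\dots,\rho$.
\STATE Compute $y_0=\Rem\big((F_j\cdots F_1)^*\big)x$ from the summary.
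\STATE Call the algorithm on the $\rho+1$ products in \eqref{eq:flip}, running the calls concurrently.
\STATE Return the sum \eqref{eq:flip}.
\end{algorithmic}
\end{algorithm}

There is one difficulty. Each of the $\rho+1$ calls needs a summary of its own, and $\rho$ exceeds the factor saved in Lemma~\ref{lem:transpose}. A single value of $\beta$ would therefore give a superquadratic bound on the total. The remedy is to take $\beta$ much smaller at each outer level than at the levels inside it.

By a \emph{vector operation} we mean adding or scaling vectors, or applying a factor, its transpose, a signed permutation or a stored remainder to one vector.

\begin{lemma}[Reordering]\label{lem:order}
For every $q\ge1$ and $\epsilon>0$ there is a $c\in(0,1]$ such that, for all factors and all orders of arrival, Algorithm~\ref{alg:order} can be run with a summary of $O(n^{2-c})$ numbers that does not depend on $x$. It uses $O(n^\epsilon)$ vector operations and $O(n^{1+\epsilon})$ workspace. The implied constants depend only on $q$ and $\epsilon$.
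\end{lemma}

\begin{proof}
We use induction on $q$. For $q=1$ no summary is needed. Let $c'$ be an exponent that works for at most $q-1$ factors with $\epsilon/2$ in place of $\epsilon$. The case $j=1$ follows at once, so let $j>1$. Choose $\beta$ with $\kappa(\beta)\le\min(c',\epsilon)/2$.

Each product in \eqref{eq:flip} has at most $q-1$ factors. Each of these is $F_i$, $F_i^*$ or $W_bF_i^*$ for some $i\ne j$, and no $i$ occurs twice. Such a factor and its transpose can be applied while $F_i$ is present, which is after the vectors $y_b$ have been formed. The factors do not depend on $x$, so the induction hypothesis applies to every call.

The summary consists of the numbers describing $\Rem(C)$ and the $\rho+1$ summaries of the calls. Its size is
\[
O\big(n^{2-\beta^2/(2\ln2)}\big)+O\big(n^{\kappa(\beta)}n^{2-c'}\big)=O(n^{2-c}),\qquad c=\min\Big\{\frac{\beta^2}{2\ln2},\,\frac{c'}2\Big\}.
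\]
The numbers of vector operations and of stored vectors are both $O(n^{\kappa(\beta)}n^{\epsilon/2})=O(n^\epsilon)$.
\end{proof}

\section{Any number of views from one pass}\label{sec:any}

In this section each pass reads the $n^2$ entries of $A$ once, in an arbitrary order that is known when the summary is formed.

\subsection{A fixed number of views}

Divide the sequence of entries into $r$ consecutive chunks of at most $\lceil n^2/r\rceil$ entries, and let $H_i$ hold the entries of the $i$th chunk. Then $A=\sum_iH_i$ and
\begin{equation}\label{eq:words}
A^{(v)}=\sum_{i_1,\dots,i_v=1}^r\ \cdots H_{i_3}H_{i_2}^*H_{i_1}.
\end{equation}
Algorithm~\ref{alg:views} evaluates all the terms in the same pass.

\begin{algorithm}[t]
\caption{Obtaining $v$ views from one pass.}\label{alg:views}
\textbf{INPUT:} The entries of $A$, a summary for each term of \eqref{eq:words}, and $X\in\R^{n\times k}$.\\
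\textbf{RETURNS:} $A^{(v)}X$.
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:order} for every term of \eqref{eq:words} and every column of $X$.
\FOR{$i=1$ \textbf{to} $r$}
\STATE Read $H_i$ into a buffer.
\STATE Present to each call, in order of position, its factors that come from chunk $i$.
\STATE Empty the buffer.
\ENDFOR
\STATE Add the results for each column.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fixed number of views]\label{thm:fixed}
For every $v\ge1$ and $\epsilon>0$ there is a $c>0$ with the following property. For every $A\in\R^{n\times n}$ and every order of its entries, there is a summary with which one pass gives $A^{(v)}X$ for any $X\in\R^{n\times k}$. The memory, including the summary, is $O(n^{2-c}+kn^{1+\epsilon})$, and the number of arithmetic operations is $O(kn^{2+\epsilon})$.
\end{theorem}

\begin{proof}
Let $c'$ be the exponent of Lemma~\ref{lem:order} for $v$ factors and $\epsilon/2$. Put $c=\min(c',\epsilon/2)/(v+1)$ and run Algorithm~\ref{alg:views} with $r=\lceil n^c\rceil$. The buffer takes $O(n^{2-c})$ numbers. There are $O(n^{vc})$ terms, whose summaries are shared by all columns and take $O(n^{vc+2-c'})=O(n^{2-c})$ numbers together. Each column needs $O(n^{vc+\epsilon/2})=O(n^{\epsilon-c})$ stored vectors and vector operations, and each such operation costs $O(n^2\log n)$.
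\end{proof}

Every number in this summary is the trace of a product of chunks, their transposes and signed permutations. The summary can thus be formed within the same memory, given enough passes. By Theorem~\ref{thm:lower}(a), these passes cannot be avoided. The gain comes from reusing the summary for starting blocks that arrive later. If all that is wanted is one truncated SVD of $A$, then that SVD could simply be stored, and the relevant results are Theorems~\ref{thm:lower}(a) and~\ref{thm:sym}.

\subsection{An unlimited number of views}

The exponent in Theorem~\ref{thm:fixed} deteriorates quickly as $v$ grows. To remove the dependence on $v$, we write any function of the normal matrix $G=A^*A$ in terms of a bounded number of views. The next lemma is an explicit symmetric version of the block Krylov representation in \cite{eberly}, arranged to allow repeated eigenvalues.

\begin{lemma}\label{lem:krylov}
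Let $G\in\R^{n\times n}$ be symmetric, let $q\ge1$ and put $m=\lceil n/q\rceil$. There is a $Z\in\R^{n\times m}$ such that every real function $f$ on the spectrum of $G$ satisfies
\begin{equation}\label{eq:krylov}
f(G)=\sum_{a=0}^{q-1}g_aG^a+\sum_{a,b=0}^{q-1}G^aZD_{ab}Z^*G^b .
\end{equation}
The scalars $g_a$ and the diagonal matrices $D_{ab}$ are determined by $f$ and the eigenvalues of $G$.
\end{lemma}

\begin{proof}
Fewer than $q$ distinct eigenvalues have multiplicity greater than $m$. Let $g(t)=\sum_{a<q}g_at^a$ interpolate $f$ at these, with $g=0$ if there are none. List the other eigenvalues with multiplicity as $\theta_1\le\theta_2\le\cdots$, with orthonormal eigenvectors $u_j$, and group the indices by their residue modulo $m$. Each group has at most $q$ members, and the eigenvalues within a group are distinct.

Let the $i$th column $z_i$ of $Z$ be the sum of the $u_j$ in group $i$. For $j$ in that group, let $p_j(t)=\sum_{a<q}p_{ja}t^a$ be the Lagrange polynomial that equals one at $\theta_j$ and zero at the other eigenvalues of the group. Then $u_j=p_j(G)z_i$. Substituting this into
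\[
f(G)=g(G)+\sum_j(f-g)(\theta_j)\,u_ju_j^*
\]
gives \eqref{eq:krylov}, with $D_{ab}[i,i]$ the sum of $(f-g)(\theta_j)p_{ja}p_{jb}$ over group $i$.
\end{proof}

\begin{theorem}[Any function of the normal matrix]\label{thm:all}
Let $\delta,\epsilon>0$, and let $n$ be sufficiently large in terms of $\delta$ and $\epsilon$ only. Fix $A\in\R^{n\times n}$ and an order of its entries. Consider computing
\[
f(A^*A)X,\qquad Af(A^*A)X\qquad\text{and}\qquad f(A^*A)A^*X
\]
for arbitrary $X\in\R^{n\times k}$, with total memory $\delta n^2+O(kn^{1+\epsilon})$.
\begin{enumerate}
\item[(a)] For every real function $f$ on the spectrum of $A^*A$, there is a summary with which one pass suffices.
\item[(b)] There is a single summary with which two passes suffice for every $f$.
\end{enumerate}
The implied constant depends only on $\delta$ and $\epsilon$. In particular, one pass gives $A^{(v)}X$ within a memory bound that does not depend on $v$.
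\end{theorem}

\begin{proof}
Take $q=\lceil5/\delta\rceil$ and divide the entries into $q$ chunks. Keep the eigenvalues of $G=A^*A$ and the matrix $Z$ of Lemma~\ref{lem:krylov} in the summary. Together with the $g_a$, the $D_{ab}$ and a buffer for one chunk and its indices, these take at most $4n^2/q+O(n)\le\frac45\delta n^2+O(n)$ numbers.

For (a), substitute $A=\sum_iH_i$ into \eqref{eq:krylov}, after multiplying on the left by $A$ or on the right by $A^*$ if required. The result is a linear combination of products, whose number depends only on $q$. Each product has at most $4q$ factors. A factor is either $H_i$ or $H_i^*$, which is present while chunk $i$ is in the buffer, or $ZD_{ab}Z^*$, which is present throughout. Apply Lemma~\ref{lem:order} to each product and run the calls concurrently, as in Algorithm~\ref{alg:views}. Their summaries take $O(n^{2-c})$ numbers for some $c=c(q,\epsilon)>0$. For large $n$ the part of the memory that is independent of $X$ is therefore at most $\delta n^2$. The workspace is $O(kn^{1+\epsilon})$.

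For (b), use the same method in the first pass to compute $G^bX$ for $0\le b<q$. Then form in memory
\[
Y_a=g_aX+Z\sum_{b}D_{ab}Z^*G^bX,\qquad 0\le a<q .
\]
The second pass computes $\sum_aG^aY_a=f(G)X$ and $\sum_aAG^aY_a=Af(G)X$. For the third product, the first pass computes $G^bA^*X$ and we replace $X$ by $A^*X$. None of the summaries involves $f$.
\end{proof}

\section{Application: least squares and Levenberg--Marquardt updates}\label{sec:lm}

Taking $f(t)=1/t$ for $t>0$ and $f(0)=0$ gives $f(A^*A)A^*=A^\dagger$. Letting $\delta$ tend to zero slowly in Theorem~\ref{thm:all}(a), we see that every $n\times n$ matrix has a summary with which $A^\dagger b$ is computed exactly, for any $b$, in one pass and memory $o(n^2)$. No assumption is made on rank, conditioning or spectral decay.

The inverse problems in \cite[Sect.~5]{bjarkason} lead to the Levenberg--Marquardt update
\begin{equation}\label{eq:lm}
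\delta x=-\big[J^*J+(\mu+\gamma)I\big]^{-1}(J^*d+\mu x),
\end{equation}
where $J$ is a Jacobian, $d$ a residual, $\mu$ a regularization weight and $\gamma$ a damping factor. That work approximates \eqref{eq:lm} through a truncated SVD. For a stored $n\times n$ Jacobian, Theorem~\ref{thm:all} gives the untruncated update with memory $o(n^2)$. One pass serves any $d$ and $x$ when $\mu+\gamma$ is fixed beforehand, and two passes serve any $\mu$ and $\gamma$ as well. The choice $f(t)=(t+\mu)^{-1/2}$, with Gaussian $X$, gives exact samples with the Laplace covariance $(J^*J+\mu I)^{-1}$. The summary belongs to one Jacobian and has to be rebuilt when $J$ changes.

\section{Conclusions}

We have determined how many views a pass over a dense matrix can supply with subquadratic memory. From a cold start, and for a fixed number of views, the answer is two, so the factor of two obtained in \cite{bjarkason,yu} cannot be improved. For symmetric matrices the same rate is attained, up to one extra pass, while reading only a triangle. After preprocessing there is no limit. Any fixed number of views takes one pass and memory $O(n^{2-c})$, and any function of the normal matrix takes one pass and memory $o(n^2)$.

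The exact memory requirement remains open. For four views in one pass over the rows it lies between $\Omega(n^{1.5})$ and $O(n^{1.98})$, and we do not know whether one exponent below two works for all $v$. Our lower bound concerns exact views, and does not exclude approximations of similar quality obtained by other means. We have also not studied rounding errors, which the interpolation steps in Lemmas~\ref{lem:transpose} and~\ref{lem:krylov} can amplify severely.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof follows the pattern of lower bounds for pointer chasing \cite{nw}, with dimension taking the place of information. We first prove a lemma on multilinear forms. The use of candidate lists in its second case is modelled on the tree arguments for multiparty pointer jumping \cite{vw}.

Consider variables $\xi\in\R^d$ and $B_1,\dots,B_h\in\R^{d\times d}$. By a \emph{form} we mean a scalar function that is multilinear in some subset of these variables, including at least one $B_u$, and does not involve the others. Its \emph{level} is the largest $u$ for which $B_u$ is in the subset.

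\begin{lemma}\label{lem:forms}
Let $d\ge2$, and let $\mathcal F$ be a family of at most $R$ forms. Suppose that either
\begin{enumerate}
\item[(a)] every form has some level $u\ge2$ and omits $B_{u-1}$, and $R\le d^2/4$; or
\item[(b)] every form of level $u$ omits at least one of $\xi,B_1,\dots,B_{u-1}$, and $R\le dm/2^{h+1}$, where $m=\lfloor(d/2)^{1/h}\rfloor$.
\end{enumerate}
Then there are $\xi,B_1,\dots,B_{h-1}$ and a subspace $\mathcal L\subseteq\R^{d\times d}$ such that all forms vanish whenever $B_h\in\mathcal L$, and
\[
\dim\{B_hB_{h-1}\cdots B_1\xi:\ B_h\in\mathcal L\}\ge d/2 .
\]
\end{lemma}

\begin{proof}
We use the following observation. Let $\mathcal L\subseteq\R^{d\times d}$ have codimension at most $r$, let $y_1,\dots,y_D$ be linearly independent, and set
\[
\mathcal Y_j=\{By_j:\ B\in\mathcal L,\ By_1=\dots=By_{j-1}=0\}.
\]
The map $B\mapsto(By_1,\dots,By_D)$ is onto $\R^{dD}$, and the image of $\mathcal L$ has dimension $\sum_j\dim\mathcal Y_j$. Hence
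\begin{equation}\label{eq:good}
\sum_{j=1}^D(d-\dim\mathcal Y_j)\le r .
\end{equation}
Call $j$ \emph{good} if $\dim\mathcal Y_j\ge d/2$. By \eqref{eq:good}, at most $2r/d$ indices are not good, and some index is good if $r\le dD/2$.

\emph{Case (a).} Fix $\xi\ne0$. Once the earlier variables are chosen, let $\mathcal L_u$ be the space of $B_u$ on which the forms of level $u$ vanish. We choose $B_1\in\mathcal L_1$, $B_2\in\mathcal L_2,\dots$ in turn, so that $\mathcal L_uB_{u-1}\cdots B_1\xi$ always has dimension at least $d/2$. This holds for $u=1$, since there are no forms of level one.

Suppose it holds for some $u<h$, and let $y_1,\dots,y_D$ be a basis of that space. The forms of level $u+1$ omit $B_u$, so $\mathcal L_{u+1}$ is already determined. Its codimension is at most $R\le dD/2$, so some $j$ is good for $\mathcal L_{u+1}$. Choose $B_u\in\mathcal L_u$ with $B_u\cdots B_1\xi=y_j$. The property then holds for $u+1$. Finally take $\mathcal L=\mathcal L_h$.

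\emph{Case (b).} We choose a list of $m$ candidates for each variable in turn. At step $u$, lists for $\xi,B_1,\dots,B_{u-1}$ have been chosen with two properties. The forms of level less than $u$ vanish for every selection from the lists. Also, the $m^u$ products $B_{u-1}\cdots B_1\xi$ include $D\ge m^u/2^{u-1}$ independent vectors $y_1,\dots,y_D$. For $u=1$, any $m$ independent candidates for $\xi$ will do.

Let $\mathcal L$ be the space of $B_u$ on which the forms of level $u$ vanish for every selection. Each such form omits one of the $u$ earlier variables, so $\mathcal L$ has codimension at most $Rm^{u-1}$. The number of indices that are not good is at most $2Rm^{u-1}/d\le m^u/2^h\le D/2$. If $u=h$, the selection that produces a good $y_j$ proves the lemma.

If $u<h$, we build $m$ matrices in $\mathcal L$, one after another, so that their images of the good $y_j$ are jointly independent. For each matrix, start from zero and go through the good $j$ in increasing order. Add an element of $\mathcal L$ that annihilates $y_1,\dots,y_{j-1}$, chosen so that the image of $y_j$ lies outside the span of the images fixed so far. This is possible because that span has dimension less than $m^{u+1}\le d/2\le\dim\mathcal Y_j$. We obtain at least $mD/2\ge m^{u+1}/2^u$ independent products, which completes the step.
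\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the algorithm makes $L\le(h-\eta)N$ reads. All constants below depend only on $v$, $h$ and $\eta$, and $n$ is large.

\medskip
\emph{Step 1: entries that are read in the wrong order.}
Let $\alpha=\eta/(2h)$, and let $K$ be a constant multiple of $h$ with $2h^4/K\le\alpha^h/2$. Divide the reads into $K$ consecutive \emph{stages} of at most $\lceil L/K\rceil\le2hN/K$ reads each. Divide the stages into $h$ consecutive \emph{phases} of $K/h$ stages each. A phase makes at most $L/h+K\le(1-\alpha)N$ reads.

Draw $h$ positions independently and uniformly. With probability at least $\alpha^h$, for every $u$ the $u$th position is not read in phase $u$. The probability that some stage reads two of the $h$ draws is at most $\binom h2K(2h/K)^2\le\alpha^h/2$. Both events depend only on the \emph{types} of the positions, where the type of a position is the set of stages that read it. There are at most $2^{hK}$ sequences of types, so some sequence for which the first event holds and the second fails has probability at least $\alpha^h2^{-hK-1}$.

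Let $E_u$ be the set of positions having the $u$th type in this sequence. Since $N\ge n^2/2$, we have $|E_u|\ge\gamma n^2$ with $\gamma=\alpha^h2^{-hK-2}$. Moreover:
\begin{enumerate}
\item[(P1)] each stage reads from $E_u$ for at most one $u$;
\item[(P2)] phase $u$ reads nothing from $E_u$.
\end{enumerate}

Define a counter by $p_0=0$, and let $p_\sigma=p_{\sigma-1}+1$ if stage $\sigma$ reads from $E_{p_{\sigma-1}+1}$ and $p_\sigma=p_{\sigma-1}$ otherwise. By (P2) and induction, the counter is at most $u-1$ at the end of phase $u$. Hence $p_K<h$. By (P1) and the definition of the counter,
\begin{equation}\label{eq:skip}
\text{if stage $\sigma$ reads from $E_u$ and $u>p_\sigma$, then $u\ge p_\sigma+2$.}
\end{equation}

\medskip
\emph{Step 2: embedding a matrix product.}
Put $w=\lfloor\gamma n/(4v)\rfloor$ and $d=\lfloor\gamma w/4\rfloor$, so that $d=\Theta(n)$. We choose disjoint sets $V_0,\dots,V_v\subseteq\{1,\dots,n\}$ such that, for $1\le u\le h$, we have $|V_{2u-2}|=w$ and $|V_{2u-1}|=d$, and every row in $V_{2u-1}$ has at least $d$ positions of $E_u$ in the columns $V_{2u-2}$.

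To do so, treat $u=1,\dots,h$ in turn. Deleting the rows and columns whose indices are already used removes at most $2vwn\le\gamma n^2/2$ positions from $E_u$. Let $V_{2u-2}$ be the $w$ unused columns holding the most remaining positions. They hold at least $\gamma nw/2$ of them. Thus at least $\gamma n/4\ge w+d$ unused rows hold at least $\gamma w/4$ of these each, and we take $d$ such rows outside $V_{2u-2}$. For $t\ge2h$ let $V_t$ be any $d$ unused indices.

We next define linear maps $M_t:\R^{V_{t-1}}\to\R^{V_t}$, regarded as $n\times n$ matrices that vanish elsewhere. For $1\le u\le h$ let $C_u:\R^d\to\R^{V_{2u-2}}$ be a Vandermonde matrix with distinct nodes, so that any $d$ of its rows are independent. Set $M_{2u-2}=C_u$ for $2\le u\le h$, and let $M_t$ be a $d\times d$ identity for $t\ge2h$. In each row of $V_{2u-1}$, mark exactly $d$ positions of $E_u$ in the columns $V_{2u-2}$. For any $B_u\in\R^{d\times d}$ there is then a unique $M_{2u-1}$ supported on the marked positions with $M_{2u-1}C_u=B_u$, and it depends linearly on $B_u$.

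Shrink $U$ so that the output $Q$ has constant rank, fix $(A_0,x_0)\in U$, and consider
\[
x=x_0+\varepsilon_0C_1\xi,\qquad A=A_0+\sum_{t=1}^v\varepsilon_t\Delta_t .
\]
For general matrices, $\Delta_t=M_t$ if $t$ is odd and $\Delta_t=M_t^*$ if $t$ is even. For symmetric matrices, $\Delta_t=M_t+M_t^*$. In both cases the only stored entries that depend on $\varepsilon_{2u-1}$ lie in $E_u$.

For $I\subseteq\{0,\dots,v\}$, let $\partial_I$ denote differentiation once in each $\varepsilon_t$ with $t\in I$, evaluated at $\varepsilon=0$. Then
\begin{equation}\label{eq:z}
z:=\partial_{\{0,\dots,v\}}\big(A^{(v)}x\big)=M_v\cdots M_1C_1\xi=B_h\cdots B_1\xi ,
\end{equation}
where the last vector is placed on the coordinates $V_v$. Indeed, the derivative is a sum of products applied to $C_1\xi$, in which each $t$ contributes one factor $M_t$ or $M_t^*$. The vector $C_1\xi$ is supported on $V_0$ and the sets $V_t$ are disjoint. A nonzero product must therefore apply $M_1$ first, then $M_2$, and so on. This product occurs exactly once.

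\medskip
\emph{Step 3: hiding $B_h$ from the algorithm.}
Let $s_\sigma$ be the state after stage $\sigma$, with $s_0=m_0$, and put $a(I)=\{u\le h:\ 2u-1\in I\}$. Each component of $\partial_Is_\sigma$ or $\partial_I\psi(A)$ is multilinear in the $B_u$ with $u\in a(I)$, and in $\xi$ if $0\in I$. It involves no other variables. Let $\mathcal F$ consist of
\begin{enumerate}
\item[(i)] the components of $\partial_Is_\sigma$, whenever stage $\sigma$ reads from some $E_u$ with $u>p_\sigma$, and $u\in a(I)\subseteq\{1,\dots,p_\sigma\}\cup\{u\}$;
\item[(ii)] if there is a summary, the components of $\partial_I\psi(A)$ with $0\notin I$ and $a(I)\ne\emptyset$.
\end{enumerate}
There are at most $R=2^{v+1}(K+1)S$ forms. By \eqref{eq:skip}, a form of kind (i) has level $u\ge2$ and omits $B_{u-1}$. A form of kind (ii) omits $\xi$.

We claim that, if all forms in $\mathcal F$ vanish, then for every $\sigma$
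\begin{equation}\label{eq:claim}
\partial_Is_\sigma=0\quad\text{whenever}\quad a(I)\not\subseteq\{1,\dots,p_\sigma\}.
\end{equation}
By the chain rule, $\partial_I\phi(y)$ is a sum over the partitions of $I$, and each term is multilinear in the vectors $\partial_Jy$, where $J$ runs over the parts. So $\partial_I\phi(y)=0$ if there is a $t\in I$ such that $\partial_Jy=0$ for all $J$ containing $t$.

For $\sigma=0$, apply this to $y=(x,\psi(A))$ and $t=2u-1$ with $u\in a(I)$. The vector $x$ does not depend on $\varepsilon_t$. The derivative $\partial_J\psi(A)$ vanishes trivially if $0\in J$, and by (ii) otherwise.

For $\sigma\ge1$, let $y$ consist of $s_{\sigma-1}$ and the entries read in stage $\sigma$. Suppose that $a(I)$ contains some $u>p_\sigma$ for which the stage reads nothing from $E_u$. Then the entries read do not depend on $\varepsilon_{2u-1}$, and $\partial_Js_{\sigma-1}=0$ for all $J$ containing $2u-1$ by induction. Hence $\partial_Is_\sigma=0$. If there is no such $u$, then by (P1) the set $a(I)$ has exactly one element above $p_\sigma$, and the components of $\partial_Is_\sigma$ are forms of kind (i). This proves \eqref{eq:claim}.

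\medskip
\emph{Step 4: conclusion.}
Suppose that $S<cn^2$ for a cold start, or $S<cn^{1+1/h}$ with a summary. If $c$ is small enough, then case (a) or case (b) of Lemma~\ref{lem:forms} applies, respectively. Fix $\xi,B_1,\dots,B_{h-1}$ as in the lemma. As $B_h$ ranges over $\mathcal L$, the vector $z$ in \eqref{eq:z} fills a space of dimension at least $d/2$.

On the other hand, $p_K<h$, so \eqref{eq:claim} gives $\partial_IQ=0$ whenever $2h-1\in I$. Since $Q$ has constant rank, $g=Q^\dagger A^{(v)}x$ is smooth, and $A^{(v)}x=Qg$. By the product rule,
\[
z=\sum_{I\not\ni\,2h-1}(\partial_IQ)\,(\partial_{\{0,\dots,v\}\setminus I}\,g).
\]
The $2^v$ matrices $\partial_IQ$ in this sum do not depend on $B_h$. Thus $z$ stays in a fixed space of dimension at most $2^vk\le2^vS/n<2^vcn$. For small $c$ this is less than $d/2$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:transpose}}\label{app:transpose}

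Let $n=2^\ell$ and index the coordinates by $\{0,1\}^\ell$, with addition modulo two. For $s,t\in\{0,1\}^\ell$ define the real Pauli matrix $W_{s,t}$ on the standard basis by
\[
W_{s,t}\,e_i=(-1)^{t\cdot i}e_{i+s}.
\]
These $n^2$ signed permutation matrices form an orthogonal basis of $\R^{n\times n}$, so $C=\frac1n\sum_{s,t}\tr(W_{s,t}^*C)\,W_{s,t}$. Direct calculation gives
\begin{equation}\label{eq:pauli}
W_{s,t}^*=(-1)^{\nu(s,t)}W_{s,t},\qquad W_{a,b}W_{s,t}W_{a,b}^*=(-1)^{b\cdot s+a\cdot t}W_{s,t},
\end{equation}
where $\nu(s,t)$ is the integer $\sum_js_jt_j$.

Call $(s,t)$ \emph{typical} if $|\nu(s,t)-\ell/4|\le\beta\ell/2$. This window contains at most $\lfloor\beta\ell\rfloor+1$ integers, so some polynomial $P$ of degree at most $\beta\ell$ equals $(-1)^\nu$ at all of them. The function $P(\nu(s,t))$ is a sum of terms that each depend on at most $\beta\ell$ of the pairs $(s_j,t_j)$. Its Fourier expansion therefore has the form
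\[
P(\nu(s,t))=\sum_{a,b}\alpha_{a,b}(-1)^{b\cdot s+a\cdot t},
\]
where $(a_j,b_j)\ne(0,0)$ for at most $\beta\ell$ indices $j$. The number of such pairs $(a,b)$ is at most
\[
\sum_{j\le\beta\ell}\binom\ell j3^j\le3^{\beta\ell}\sum_{j\le\beta\ell}\binom\ell j\le n^{\kappa(\beta)} .
\]

Define $\Rem(C)=C^*-\sum_{a,b}\alpha_{a,b}W_{a,b}CW_{a,b}^*$. By \eqref{eq:pauli},
\begin{equation}\label{eq:rem}
\Rem(C)=\frac1n\sum_{s,t}\Big[(-1)^{\nu(s,t)}-P(\nu(s,t))\Big]\tr(W_{s,t}^*C)\,W_{s,t},
\end{equation}
and the typical pairs contribute nothing. For uniformly random $(s,t)$, the variable $\nu(s,t)$ is binomial with parameters $\ell$ and $1/4$. By Hoeffding's inequality, the number of pairs that are not typical is at most
\[
2n^2e^{-\beta^2\ell/2}=2n^{2-\beta^2/(2\ln2)} .
\]

Finally, the terms of \eqref{eq:rem} with a given $s$ add up to a diagonal matrix followed by the shift $e_i\mapsto e_{i+s}$. The diagonal is the Walsh--Hadamard transform in $t$ of the coefficients. Treating one $s$ at a time applies $\Rem(C)$ to a vector in $O(n^2\log n)$ operations with $O(n)$ workspace. \qed

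\end{document}
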